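# Strategic Supply Chain Formation: An Impossibility Theorem for Safe Asynchronous Markets and a Protocol with Coarse Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

A decentralized supply chain market runs a separate auction for each good, and relies on producers to carry information from one auction to the next. We ask what such a market can achieve when the producers are strategic. We consider all finite asynchronous protocols in which the auctions share no channel or secret, no auction runs a deficit, and no agent who follows the protocol ever loses money. We exhibit tree networks with $k$ complementary inputs on which a strategy-proof central auction obtains a $1-e^{-\Omega(k)}$ fraction of the optimal expected surplus. Every equilibrium protocol in our class obtains only an $e^{-\Omega(k)}$ fraction, under worst-case message delays. Joint auctions for connected clusters of boundedly many goods do not remove this gap.

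We then give an equilibrium protocol that quotes prices on a coarse grid. On assembly trees with $n$ producers, $k\ge1$ of them with private costs, and independent bounded log-concave priors, it obtains an $(\Omega(1/\log n))^k$ fraction of the optimum. For $\ln n\le k\le n^\theta$, with $\theta<1$ fixed, this guarantee is optimal in our class up to the constant in the base.

## 1. Introduction

Automated markets promise to assemble supply chains on demand, from firms that have no standing relationships and no common coordinator. Walsh and Wellman (2003) gave this idea a precise form. In their model each good has its own auction, and messages are asynchronous. The only links between auctions are the producers, who bid for inputs in some and offer outputs in others. Walsh and Wellman showed that ascending auctions with myopic bidding reach approximate competitive equilibrium on trees. They also added a decommitment phase, which ensures that no producer loses money on inputs it cannot use.

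That analysis assumes that agents bid as instructed. Its authors left strategic behavior as an open problem, and suggested that it should matter little in networks with many bidders or many parallel branches. They also proposed joint auctions for clusters of related goods, as a compromise between separate auctions and a global one. Behind these suggestions lies a general question. Can *any* system of separate auctions do the work of a central auction, when the producers who connect them act in their own interest?

We show that none can, if the system must tolerate arbitrary message delays, must never run a deficit in any auction, and must be ***safe***, meaning that agents who follow it never lose money. The failure occurs on trees, where competitive equilibria always exist. It occurs even when production is almost certainly worthwhile and a simple central auction is truthful, budget balanced, and almost fully efficient. The bound covers every finite protocol whose auctions share no channel or secret, whatever its bidding language, pricing rule, or provisions for decommitment.

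The reason is that safety forces auctions to give away options. When many inputs are needed together, nobody can risk committing to buy one until the others are available at affordable prices. Nearly every input market must therefore make a firm offer before it receives any commitment. A producer holding such an offer can tell its customers that the input was expensive, at no risk. Paying all producers enough to prevent this costs more than the supply chain is worth.

Something can still be achieved. On assembly trees with bounded log-concave priors, we construct an equilibrium protocol whose loss is exponential in the number of privately informed producers, but only polylogarithmic in the size of the network when that number is fixed. We prove a matching bound when the number of informed producers lies between $\ln n$ and $n^\theta$, where $n$ counts all producers and $\theta<1$.

Section 2 defines the problem. Section 3 presents the impossibility theorem and examines its hypotheses. Section 4 describes the protocol and the matching bound. We review related literature in Section 5 and open questions in Section 6. Proofs of the theorems appear in Appendix A.

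## 2. The Strategic Supply Chain Formation Problem

### 2.1 Example: Buying Components through Distributors

A manufacturer needs $k$ different components to fill an order. Each component is made by competing suppliers, and reaches the manufacturer through a line of distributors. Most components are cheap on any given day, but a few are scarce. The order is profitable at typical prices, and would not be if everything were scarce at once.

```
m suppliers -> g(1,0) -> [ ] -> g(1,1) -> ... -> g(1,d) --+
m suppliers -> g(2,0) -> [ ] -> g(2,1) -> ... -> g(2,d) --+-> assembler -> final good -> consumer
                              ...                         |
m suppliers -> g(k,0) -> [ ] -> g(k,1) -> ... -> g(k,d) --+
```

Figure 1: Network FAN$(k,d,m)$. Boxes are intermediaries.

Figure 1 shows the resulting network, which has $k$ ***arms***. On arm $j$, each of $m$ ***suppliers*** can make one unit of the raw good $g_{j,0}$, at a privately known cost. For $i=1,\dots,d$, one ***intermediary*** can turn $g_{j,i-1}$ into $g_{j,i}$. An assembler turns $g_{1,d},\dots,g_{k,d}$ into the final good, for which the consumer has a commonly known value $v$. The intermediaries and the assembler are known to have zero cost. We write $c_j$ for the lowest supplier cost on arm $j$.

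### 2.2 Problem Specification

We use the ***task dependency networks*** of Walsh and Wellman. A network is a directed acyclic graph of agents and discrete goods. A ***producer*** $\pi$ can provide one unit of its output at cost $\kappa_\pi\ge0$, and is ***feasible*** unless it provides that output without acquiring all its inputs. A ***consumer*** has nonnegative values for some goods, and acquires at most one unit in total. A good is in ***material balance*** if as many units are acquired as provided. An allocation is feasible if all producers are feasible and all goods are in material balance. Its ***value*** is the consumers' total value less the production costs.

An agent's cost or values form its ***type***. Types are drawn independently from commonly known priors, which may be point masses. An agent's ***surplus*** is its value, less its cost, plus its net receipts. An infeasible producer has surplus $-\infty$. This convention only helps the protocol designer.

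A ***configuration*** partitions the goods into ***markets***, each run by a trusted ***mediator***. The ***communication graph*** joins each agent to the mediators of the goods it can buy or sell. Each edge carries a private, reliable, first-in first-out channel in each direction. A participant can also pause, by sending a message to itself. A ***schedule*** repeatedly chooses a nonempty channel and delivers its oldest message. The choice may depend on the past traffic, but not on the contents of messages.

**Definition 1 (protocol)** *A* protocol *prescribes a publicly known program for every mediator and agent. A program acts at the start and after each delivery, using its own type, history, and independent random bits. It sends a bounded number of messages from a finite set. We require the following.*

1. *When all follow the protocol, each mediator sends each of its agents a* notice. *This is its last message to that agent, and fixes the agent's trades and payment in that market.*
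2. *When all follow the protocol, every good is in material balance and no mediator pays out more than it collects.*
3. *An agent that sends nothing to a mediator, or receives no notice from it, has no trade and no payment in that market.*

Tentative contracts, quiescence detection, and decommitment may all take place before the notices. The programs may depend on the whole network and on the priors, and may use unlimited computation.

**Definition 2 (safety, equilibrium, efficiency)** *A protocol is* safe *if, under every schedule, all agents have nonnegative surplus with probability one when all follow it. It is an* $\varepsilon$-equilibrium *if, under every schedule, no agent can raise its expected surplus by more than $\varepsilon$ by changing its program. When $\varepsilon=0$ we call it an* equilibrium. *Its* efficiency *is the infimum over schedules of its expected value, divided by the expected value of an optimal feasible allocation.*

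Quantifying over schedules follows Abraham et al. (2018). Our negative results need safety and equilibrium under just one schedule, in which messages travel faster near the suppliers.

Our benchmark is a ***central auction***, a deterministic rule that maps reported types to a feasible allocation with payments. For each unit exchanged, the seller receives a nonnegative amount and the buyer pays at least that amount. There are no other payments. Truthful reporting must be a dominant strategy and must yield nonnegative surplus.

## 3. The Limits of Separate Auctions

In FAN$(k,d,m)$, let the supplier costs be independent draws from a distribution $F$ on finitely many positive numbers, the largest being $\bar c$. Let $\mu_1$ be the expected lowest of $m$ draws and, for $m\ge2$, let $\mu_2$ be the expected second lowest. Let the consumer's value be $v=kw$.

### 3.1 A Central Auction

Hold a second-price auction for each raw good. If the $k$ prices sum to at most $v$, pass each good down its arm at its auction price and charge the consumer the sum. Otherwise cancel all trade.

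Provided a supplier wins, its bid affects neither its price nor the decision to trade, so truthful bidding is dominant. Whenever trade occurs, the allocation is optimal. Hoeffding's inequality bounds the probability of cancellation, and the expected optimum is at least $k(w-\mu_1)$.

**Observation 1** *If $m\ge2$ and $w>\mu_2$, this central auction has efficiency at least*
$$1-\frac{w}{w-\mu_1}\,e^{-2k(w-\mu_2)^2/\bar c^2}.$$

### 3.2 The Impossibility Theorem

Call an intermediary ***separating*** if no market contains both a good upstream of it and a good that is not upstream of it. With one market per good, every intermediary is separating.

**Theorem 2** *Fix $F$, $m$, an integer $b\ge1$, and a number $w$ with*
$$\mu_1<w<\frac{b\bar c+\mu_1}{b+1}.$$
*There are constants $C,a>0$, depending only on these, with the following property. For all $k$ and $d$, and every configuration of* FAN$(k,d,m)$ *with at least $b$ separating intermediaries on each arm, every safe $\varepsilon$-equilibrium protocol has efficiency at most $C(\varepsilon+e^{-ak})$.*

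For example, let each arm have one intermediary and two suppliers, each with cost 1 with probability $0.9$ and cost 2 otherwise. Then $\mu_1=1.01$ and $\mu_2=1.19$. At $w=1.3$ the central auction has efficiency $1-e^{-\Omega(k)}$, while every safe equilibrium protocol with one market per good has efficiency $e^{-\Omega(k)}$.

The gap is not special to this distribution. It appears for any nondegenerate $F$, any $m\ge2$, and any $w$ strictly between $\mu_2$ and $\bar c$, once the arms exceed a constant length. A central auction needs a consumer who can afford the *average* price of the components. As the arms lengthen, separate auctions need one who can afford nearly the *highest possible* price of every component.

### 3.3 Auctions for Clusters of Goods

Call a market ***connected*** if its goods, together with the agents that trade them, form a connected subgraph of the network. Suppose all markets are connected and contain at most $s$ goods, and let $d=s$. The market containing $g_{j,0}$ is then a proper initial segment of arm $j$. The intermediary that follows this segment is separating.

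**Corollary 3 (to Theorem 2)** *Let $\mu_1<w<(\bar c+\mu_1)/2$. In any configuration of* FAN$(k,s,m)$ *with connected markets of at most $s$ goods, every safe equilibrium protocol has efficiency at most $Ce^{-ak}$, where $C$ and $a$ do not depend on $s$ or $k$.*

What does help is a second route for information. The next theorem adapts a standard relaying argument (Dolev, 1982; Monderer & Tennenholtz, 1999).

**Theorem 4** *Take any task dependency network with finite type sets, and a configuration whose communication graph is connected and remains so when any one agent is deleted. For every central auction, some safe equilibrium protocol always produces the same allocation and payments.*

In FAN, pair $g_{j,0}$ with $g_{j+1,d}$ for each $j<k$, pair $g_{k,0}$ with the final good, and leave the other goods in separate markets. The mediators, intermediaries, and assembler then lie on one cycle, so Theorem 4 applies. Joint auctions for pairs of *unrelated* goods thus match the central auction, while clusters of *related* goods of any fixed size do not.

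### 3.4 The Roles of Safety and Asynchrony

**Observation 5** *Theorem 2 fails if either safety or asynchrony is dropped.*

Take the example of Section 3.2, with a market for each raw good and one hub market for everything else. Each raw market runs a second-price auction.

Without safety, require each intermediary to agree to buy before hearing the price, and let the hub pay $w$ for each component. Each intermediary expects $w-\mu_2>0$, so all agree. The efficiency tends to one.

With synchronous rounds, let each raw market announce its price in round 1. An offer at price 2 is firm, while an offer at price 1 is withdrawn in round 3 with probability $k^{-2}$. The hub takes binding offers at price 2 only in round 2, and at price 1 only in round 4. It buys if it has $k$ offers totaling at most $v$. An intermediary that marks up a cheap input must now commit before its supply is secure, and so risks infeasibility. Passing on the true price is a safe equilibrium, with efficiency $1-O(1/k)$.

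## 4. The Coarse Quote Protocol

We now ask how much separate auctions can guarantee. An ***assembly tree*** is a network with one consumer, who wants one good, in which every good has exactly one seller and one buyer, and that buyer needs one unit. FAN$(k,d,1)$ is an example. Throughout this section types are bounded and there is one market per good. There are $n$ producers, of whom $k$ have uncertain costs.

The natural approach is to pass firm quotes toward the consumer, as in the CONTRACT NET (Davis & Smith, 1983). But strategic producers add markups, and markups compound along a chain (Spengler, 1950). We therefore confine bids to a coarse grid. The smallest available markup then costs a producer most of its sales, and a small fee suffices to discourage it.

### 4.1 Auction Mechanism and Bidding Policies

The ***Coarse Quote*** (CQ) protocol has a fee $f>0$ and a finite ***menu*** $M_\pi$ of nonnegative bids for each producer $\pi$.

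1. Producer $\pi$ waits for a quote on each input. Let $z$ be $\kappa_\pi$ plus the sum of these quotes. It bids the least $\ell\in M_\pi$ with $\ell\ge z$, or $\infty$ if there is none.
2. The mediator of its output quotes $\ell+f$ to the buyer.
3. The consumer accepts its quote exactly when the quote is at most its value. On learning the outcome of its own bid, a producer accepts all its input quotes if the bid was accepted, and rejects them otherwise.
4. A mediator sends its notices when the buyer answers. If a finite quote $\ell+f$ is accepted, the buyer pays $\ell+f$ and the seller receives $\beta_\pi(\ell)$, defined below.

Let $\alpha_\pi(\ell)$ be the probability that a bid $\ell$ by $\pi$ is accepted when all others follow these rules. This is nonincreasing in $\ell$. For a menu $\ell_1<\ell_2<\cdots$, set
$$\rho_\pi(\ell_i)=\sum_{j>i}(\ell_j-\ell_{j-1})\,\alpha_\pi(\ell_j),\qquad \beta_\pi(\ell)=\ell+\frac{\rho_\pi(\ell)}{\alpha_\pi(\ell)},$$
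with $0/0=0$. These are the payments of Myerson (1981). No mediator runs a deficit provided that
$$\rho_\pi(\ell)\le f\,\alpha_\pi(\ell)\quad\text{for all }\pi\text{ and all }\ell\in M_\pi. \tag{1}$$

### 4.2 Choosing the Menus

The menus are computed in advance from the priors, a grid spacing $\Delta$, and a shift $\xi_\pi$ for each producer. If $\kappa_\pi$ is commonly known, we take $\xi_\pi=\kappa_\pi$.

`Build Menus`:

1. Working from the leaves, set $o_\pi=\xi_\pi+\sum_{\pi'}(o_{\pi'}+f)$, where $\pi'$ ranges over the sellers of the inputs of $\pi$. The ***grid*** of $\pi$ is $o_\pi+\Delta\mathbb Z$.
2. Initialize $M_\pi$ to the grid points between zero and the highest possible consumer value, inclusive.
3. While some pair $(\pi,\ell)$ violates (1), delete $\ell$ from $M_\pi$ and recompute all $\alpha$ and $\rho$.

The grids are aligned so that, before any deletion, only producers with uncertain costs need to round.

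### 4.3 Properties of CQ

**Theorem 6** *On any assembly tree with bounded independent types, CQ with menus from* `Build Menus` *is a safe equilibrium protocol.*

Call a prior ***log-concave*** if it is a point mass or has a log-concave density. Uniform, truncated normal, and truncated exponential priors qualify.

**Theorem 7** *Take an assembly tree with $n$ producers, $k\ge1$ of them with uncertain costs, and bounded independent log-concave priors. For a suitable fee, spacing, and shifts, CQ has efficiency at least $\frac1{15}(11\ln 2n)^{-k}$.*

The logarithm is not an artifact of the protocol.

**Theorem 8** *Let $k\ge H\ge4$ and $d\ge e^{2H}$. In* FAN$(k,d,1)$, *let $c_j=1+t_j$, where the $t_j$ are independent with density proportional to $e^t$ on $[0,H]$, and let $v=k+kH/2$. With one market per good, every safe equilibrium protocol has efficiency at most $(C/H)^k$, for an absolute constant $C$.*

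Taking $d=\lfloor(n-1)/k\rfloor-1$ and $H=\frac12\ln d$ gives matching bounds.

**Corollary 9 (to Theorems 7 and 8)** *Fix $\theta<1$, let $n$ be large, and let $\ln n\le k\le n^\theta$. Consider assembly trees with at most $n$ producers, $k$ of them with uncertain costs, bounded independent log-concave priors, and one market per good. The best efficiency that safe equilibrium protocols can guarantee on all such instances is $(\Theta(1/\log n))^k$, with constants depending only on $\theta$.*

## 5. Related Literature

### 5.1 Mechanism Design and Delegation

Myerson and Satterthwaite (1983) showed that private information can rule out efficient, voluntary, budget-balanced trade. Rob (1989) and Mailath and Postlewaite (1990) showed that agreement can become vanishingly unlikely when many informed parties each hold a veto. Our accounting of rents in Theorem 2 is in their spirit. Their results constrain central mechanisms, however, and in our instances a central mechanism succeeds. The intermediaries begin with no private information. The new step is to show that every safe asynchronous protocol must give them both information and a riskless way to exploit it.

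The closest economic work concerns delegation in hierarchies (Melumad et al., 1995; Mookherjee, 2006). In particular, McAfee and McMillan (1995) showed that limited liability makes information rents accumulate with the length of a hierarchy. Bai et al. (2025) bound a principal's loss from contracting through one intermediary. These papers study specified contracting games, whereas our negative results range over all protocols of Definition 1.

Monderer and Tennenholtz (1999) and Renou and Tomala (2012) relate the implementation of mechanisms on communication networks to two-connectivity. Theorem 4 is a version of that principle. Abraham et al. (2018) simulate a mediator asynchronously when every pair of agents can communicate. Theorems 2 and 8 quantify the loss when connectivity fails, allowing any outcome rule and trusted mediators on both sides of each cut.

Some of our arguments also have relatives elsewhere. Han et al. (2019) observe that atomic swap protocols grant one party a free option. Our focus on the first risky request recalls the critical-step argument of Fischer et al. (1985). The analysis of `Build Menus` resembles the critical path bound of Kajii and Morris (1997).

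### 5.2 Supply Chain Formation

Babaioff and Nisan (2004) and Babaioff and Walsh (2005) give truthful, budget-balanced, highly efficient auctions for classes of supply chains. Their mechanisms are run centrally or by markets that communicate directly. Theorem 2 shows that such communication cannot in general be left to the producers. Finster et al. (2026) prove convergence results for decentralized price adjustment in trading networks. Like Walsh and Wellman, they study dynamics in which agents respond myopically.

## 6. Extensions and Future Work

Our results indicate that a decentralized supply chain market needs some support beyond local auctions and self-interested bidders. A second route between mediators always suffices to reproduce a central auction. In our example, so do synchronous rounds or producers willing to bear losses. Signing keys distributed in advance lie outside our model, and would let a producer prove what it was quoted.

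The bounds are asymptotic, and we have not tried to obtain constants that are meaningful for small networks. The negative results use exact safety and a worst-case schedule. It would be useful to know how efficiency improves with small permitted losses, or with partial knowledge of message delays.

Corollary 9 does not cover fewer than $\ln n$ informed producers, and we do not know whether the loss must grow with $n$ when $k$ is constant. Theorem 7 requires known log-concave priors, and excludes alternative producers and resource contention. Removing these restrictions is open.

## Appendix A. Proofs

Each subsection develops any lemmas it needs, recalls its theorem, and then gives the proof. We say that ***trade*** occurs when the consumer acquires its good, and write $T$ for the probability of trade.

### A.1 Proof of Theorem 2

Lemmas 10–13 will also be used for Theorem 8. They apply to any safe $\varepsilon$-equilibrium protocol on FAN$(k,d,m)$ with independent positive supplier costs and a separating intermediary on every arm, provided that
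$$\Pr\Big[\sum_{i\ne j}c_i>v\Big]>0\quad\text{for every }j. \tag{2}$$

**The schedule.** For a separating intermediary $\pi$, let $U(\pi)$ consist of the agents upstream of $\pi$ and the mediators of the goods upstream of $\pi$. Call $U(\pi)$ and $U(\pi)\cup\{\pi\}$ ***branches***. Exactly one edge of the communication graph leaves each branch, and any two branches are nested or disjoint.

Rank the channels by the size of the smallest branch containing both ends, smallest first, with channels in no branch at the end. Within a tie, put the channels from a participant to itself last, and otherwise use any fixed order. The schedule always serves the first nonempty channel. It has two properties.

- *A branch behaves as if it answered instantly.* Its internal channels outrank the two channels on its outgoing edge. Hence it runs to quiescence, in an order that depends only on its own state, before anything is delivered across that edge. Any outside delivery in the meantime is on a channel that outranks those two, and would have occurred whatever they contained.
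- *A separating intermediary can wait for a complete answer.* If $\pi$ pauses, it resumes after $U(\pi)$ is quiescent and all messages between $\pi$ and $U(\pi)$ have been delivered. Nothing is delivered across its output edge before it resumes.

All probabilities below refer to this schedule.

**Histories.** Select one separating intermediary $\pi_j$ on each arm, and let $u_j$ be its expected surplus. Write $U_j=U(\pi_j)$, and let $\omega_j$ denote the types and random bits in $U_j$. All remaining participants, including the $\pi_j$, form the ***core***.

A ***request*** is a message delivered from $\pi_j$ to $U_j$. Its ***response*** is the list of messages, possibly empty, that $U_j$ sends back before becoming quiescent. There is also an opening response, sent before any request. A ***history*** of arm $j$ is its sequence of requests and responses so far. It is ***closed*** once it contains the notice $(x_j,y_j)$, by which $\pi_j$ acquires $x_j\in\{0,1\}$ units and pays $y_j$. We disregard later requests, whose responses are empty. A ***transcript*** lists the $k$ opening responses and then the requests and responses of all arms, in order. We consider only histories and transcripts of positive probability.

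A transcript occurs exactly when each $\omega_j$ would give the listed responses to the listed requests, and the core's random bits would produce the listed requests from the listed responses. This is a product event. Given a transcript and the core's next request, the $\omega_j$ are therefore independent, and the law of $\omega_j$ depends only on the history of arm $j$.

Call a request ***admissible*** at a history $h$ if it follows $h$ with positive probability under the protocol. Call a response ***possible*** if it has positive probability given $h$ and the request. An admissible request and a possible response lead to another history of positive probability. Every history that is not closed has an admissible request, since notices are always sent. The histories of each arm thus form a finite game tree, on which we make two definitions by backward induction.

- A closed history is ***free*** if its notice is $(0,0)$. Any other history is free if it has a ***riskless*** request, meaning an admissible request all of whose possible responses lead to free histories.
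- The ***strike price*** $\phi(h)$ of a closed history is $y_j$ if $x_j=1$, and $\infty$ otherwise. For any other history, it is the minimum over admissible requests of the maximum of $\phi$ over possible responses.

From a free history, $\pi_j$ can force the notice $(0,0)$. If $\phi(h)$ is finite, it can force a purchase at a price of at most $\phi(h)$. A free history with a finite strike price is thus an option.

A ***plan*** is a rule that starts from the opening response, makes only riskless requests, and eventually stops. We write $Q$ for the strike price at which it stops.

**Lemma 10** *Almost surely, either there is no trade and every notice $(x_j,y_j)$ is $(0,0)$, or there is trade, every $x_j=1$, every $y_j\ge c_j$, and $\sum_jy_j\le v$. Moreover, given any history $h$ of arm $j$, we have $c_j\le\phi(h)$ almost surely.*

*Proof.* All surpluses and mediator balances are nonnegative, and so all producers are feasible. Summing over $U_j$ shows that $y_j$ is at least the production cost incurred there, which is at least $c_jx_j$. Summing over the core shows that $\sum_jy_j$ is at most $v$ with trade, and at most zero without. Trade requires every $x_j=1$. Without trade every $y_j$ is zero, and hence so is every $x_j$, because $c_j>0$.

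This also proves the last claim for closed histories. For other histories it follows by backward induction, using the request that attains $\phi(h)$. □

Now stop the run just before its first request that is not riskless, or at its end if there is none. Let $Q_j$ be the strike price of arm $j$ at that moment.

**Lemma 11** *Every opening response is a free history. If the run goes on to trade, then almost surely $\sum_{i\ne J}Q_i\le v$ for some arm $J$.*

*Proof.* We first claim that if a transcript has histories $h_1,\dots,h_k$, and $h_J$ is not free, then
$$\sum_{i\ne J}\phi(h_i)\le v. \tag{3}$$
Extend the transcript one step at a time, letting the core make any request that has positive conditional probability. Such a request is admissible. If it goes to arm $J$, choose a possible response that leads to a history that is not free. If it goes to another arm, choose a possible response that does not lower the strike price. Both choices exist by definition.

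We reach a transcript of positive probability in which all arms are closed and the notice of arm $J$ is not $(0,0)$. By Lemma 10, every $x_i=1$ and $\sum_{i\ne J}y_i\le v$. Since $y_i\ge\phi(h_i)$ for $i\ne J$, this proves (3).

The opening responses of different arms are independent. By (2) and Lemma 10, those of the arms other than $J$ have strike prices summing to more than $v$ with positive probability. So by (3), every opening response of arm $J$ is free.

All histories therefore remain free until the run is stopped. A run with trade ends in histories that are not free, so it contains a first request that is not riskless, say to arm $J$. Append to that request a possible response leading to a history that is not free, and apply (3). □

**Lemma 12** *For bounded nonnegative functions $\psi_1,\dots,\psi_k$,*
$$\mathbb E\prod_j\psi_j(Q_j,c_j)\le\prod_j\ \max_{\text{plans for arm }j}\mathbb E\,\psi_j(Q,c_j).$$

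*Proof.* Let $V_j(h)$ be the largest conditional expectation of $\psi_j(Q,c_j)$ attainable from $h$ by riskless requests. It is at least the value of stopping at $h$, and at least the expectation of $V_j$ after any riskless request. Each request changes just one history, so $\prod_jV_j(h_j)$ is a supermartingale until the run is stopped.

At that moment the $\omega_j$ are conditionally independent. The conditional expectation of $\prod_j\psi_j$ is therefore at most $\prod_jV_j(h_j)$. The opening responses are independent, so the initial expectation of this product is the right side of the inequality. □

**Lemma 13** *For every plan for arm $j$, and every $c>0$ with $\Pr[c_j\ge c]>0$,*
$$u_j+\varepsilon\ \ge\ \mathbb E(c-Q)^+\cdot\Pr[\text{trade}\mid c_j\ge c].$$

*Proof.* Consider the following program for $\pi_j$. It first carries out the plan against $U_j$, pausing for each response and sending nothing downstream. By Lemma 11 it stops at a free history. If $Q\ge c$, it forces the notice $(0,0)$ and never contacts its output mediator, which gives surplus zero.

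If $Q<c$, it draws a fictitious $\omega_j'$ from the prior conditioned on $c_j\ge c$. Toward its output mediator it then simulates the prescribed behavior of the branch $U_j\cup\{\pi_j\}$ with data $\omega'_j$. The real $U_j$ is quiescent and simply waits. Since branches behave as if they answered instantly, the other participants see exactly a prescribed run conditioned on $c_j\ge c$.

That run is safe for the simulated intermediary, which by Lemma 10 pays at least $c$ if it acquires its input and nothing otherwise. Hence the notice from the output mediator pays $\pi_j$ at least $c$ if it calls for delivery, and at least zero if it does not. In the first case $\pi_j$ now forces a purchase from the real $U_j$ at a price of at most $Q$. In the second it forces $(0,0)$.

The program is always feasible and never loses money. Given $Q<c$, it earns at least $c-Q$ with probability at least $\Pr[\text{trade}\mid c_j\ge c]$. The equilibrium condition completes the proof. □

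**Theorem 2 (recalled)** *If $\mu_1<w<(b\bar c+\mu_1)/(b+1)$ and each arm has at least $b$ separating intermediaries, every safe $\varepsilon$-equilibrium protocol has efficiency at most $C(\varepsilon+e^{-ak})$.*

*Proof.* Put
$$\gamma=\bar c-w-\frac{w-\mu_1}{b}>0,\qquad \delta=\Pr[c_j=\bar c]>0.$$
By enlarging $C$ we may assume $k\ge3\bar c/\gamma$. Then $(k-1)\bar c>v$, so (2) holds. We may also assume $T>0$.

On each arm, select as $\pi_j$ the separating intermediary with the lowest expected surplus. All surpluses are nonnegative, and they sum to at most the value of the allocation. Hence
$$b\sum_ju_j\le T\cdot\mathbb E\Big[v-\sum_jc_j\ \Big|\ \text{trade}\Big]. \tag{4}$$

Let $\Lambda=\bar c\sqrt{k\ln(1/T)/2}$. Suppose each $\psi_j$ takes values in $[0,\bar c]$ and has expectation at most $e_j$ under every plan. We claim that
$$\mathbb E\Big[\sum_j\psi_j(Q_j,c_j)\ \Big|\ \text{trade}\Big]\le\sum_je_j+\Lambda. \tag{5}$$
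Hoeffding's (1963) lemma states that $\mathbb Ee^{tX}\le e^{t\mathbb EX+t^2\bar c^2/8}$ for any $X$ with values in $[0,\bar c]$. Together with Jensen's inequality and Lemma 12, it gives, for $t>0$,
$$T\exp\Big(t\,\mathbb E\Big[\sum_j\psi_j\ \Big|\ \text{trade}\Big]\Big)\le\mathbb E\prod_je^{t\psi_j}\le\exp\Big(t\sum_je_j+\frac{kt^2\bar c^2}8\Big).$$
Taking logarithms and optimizing over $t$ proves (5).

Let $r_j$ be the maximum of $\mathbb E(\bar c-Q)^+$ over plans for arm $j$, and let $R=\sum_jr_j$. We apply (5) three times.

First, take $\psi_j=(\bar c-Q_j)^+$. By Lemma 11 these terms sum to at least $(k-1)\bar c-v$ whenever there is trade. Thus
$$R\ge(k-1)\bar c-v-\Lambda. \tag{6}$$

Second, take $\psi_j=r_j\mathbf 1[c_j<\bar c]$. This gives $\sum_jr_j\Pr[c_j=\bar c\mid\text{trade}]\ge\delta R-\Lambda$. By Lemma 13 with $c=\bar c$, and Bayes' rule,
$$\sum_ju_j+k\varepsilon\ \ge\ \sum_jr_j\Pr[\text{trade}\mid c_j=\bar c]\ \ge\ T(R-\Lambda/\delta). \tag{7}$$

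Third, take $\psi_j=\bar c-c_j$. With (4), this gives
$$b\sum_ju_j\le T(v-k\mu_1+\Lambda). \tag{8}$$

Combining (6)–(8), and using $\delta\le1\le b$, we obtain
$$\frac{2k\gamma}3\le k\gamma-\bar c\le\frac{3\Lambda}\delta+\frac{k\varepsilon}T.$$
One of the last two terms is at least $k\gamma/3$, so
$$T\le\max\Big\{\frac{3\varepsilon}\gamma,\ \exp\Big(-\frac{2\gamma^2\delta^2}{81\bar c^2}\,k\Big)\Big\}.$$
The protocol's expected value is at most $kwT$, and the expected optimum is at least $k(w-\mu_1)$. The theorem follows. □

### A.2 Proof of Theorem 4

**Theorem 4 (recalled)** *If type sets are finite and the communication graph stays connected when any one agent is deleted, a safe equilibrium protocol reproduces any central auction.*

*Proof.* Each agent reports its type to all its mediators. Once a mediator has a report from each of its agents, it sends this list to every other mediator along every simple path, labeling each copy with its path. A participant accepts, and forwards if required, only the first copy with a given label that comes from its predecessor on that path.

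A mediator waits for all the copies addressed to it. It checks that all copies of each list agree, and that all lists, including its own, agree on each agent's report. If so, it computes the central auction's outcome and sends the notices for its own market. When all follow the protocol, this reproduces the central auction, and so is safe and balanced.

Suppose one agent deviates. Any two mediators are joined by a path that avoids it. Hence every mediator that sends notices holds the lists actually sent. All such mediators use the same profile, consisting of the others' true types and a single report by the deviator.

The deviator therefore receives a subset of the trades that the central auction assigns to that report. A proper subset gives it surplus at most zero: a consumer gets nothing, and a producer either does not sell or lacks an input. The full set gives it at most its truthful surplus, which is nonnegative. □

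### A.3 Proof of Theorem 6

**Theorem 6 (recalled)** *On an assembly tree with bounded independent types, CQ with menus from* `Build Menus` *is a safe equilibrium protocol.*

*Proof.* `Build Menus` terminates with (1) satisfied, so $\ell\le\beta_\pi(\ell)\le\ell+f$. This gives safety and budget balance. Either every good is traded or none is, and the other requirements of Definition 1 are immediate. The consumer faces a single quote that it cannot influence, so its policy is optimal.

Consider a producer $\pi$. Until it bids, the traffic generated by the others does not depend on their types. It therefore learns nothing about types outside its subtree, and only those types determine whether a given bid is accepted. If the bid is accepted, $\pi$ must buy all its inputs. Otherwise it does best to buy none.

Given $z$, bidding $\ell_i$ thus yields $\alpha_\pi(\ell_i)(\ell_i-z)+\rho_\pi(\ell_i)$. This exceeds the yield from $\ell_{i+1}$ by
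$$\big(\alpha_\pi(\ell_i)-\alpha_\pi(\ell_{i+1})\big)(\ell_i-z).$$
So the least menu bid $\ell_i\ge z$ is best, and its yield is nonnegative. If no such bid exists, every menu bid yields at most zero. The prescribed bid is optimal for every $z$, so bidding before all quotes have arrived cannot help either. □

### A.4 Proof of Theorem 7

Let $S=v-\sum_\pi\kappa_\pi$, where $v$ is the consumer's value, so that the expected optimum is $\mathbb ES^+$. If every producer could bid anywhere on its grid, then $\pi$ would round up by $(\xi_\pi-\kappa_\pi)\bmod\Delta$. The consumer's value would exceed its quote by
$$S'=S-nf-\sum_\pi\big((\xi_\pi-\kappa_\pi)\bmod\Delta\big).$$

**Lemma 14** *For any fixed shifts, CQ trades with probability*
$$T\ge\Pr[S'\ge0]-\frac{n\Delta}f\sum_{q\ge1}q\Pr[S'\ge q\Delta].$$

*Proof.* With the initial menus, trade occurs whenever $S'\ge0$. We bound the effect of the deletions.

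Fix $\pi$. When all producers use their full grids, let $B$ be its bid, and let $Y$ be its highest grid bid that would be accepted. These depend on disjoint sets of types, so they are independent. Also, $Y-B=\Delta\lfloor S'/\Delta\rfloor$.

Restricting the menus only raises bids. At every stage of `Build Menus`, therefore,
$$\Pr[\pi\text{ bids }\ell]\le\Pr[B\le\ell],\qquad\alpha_\pi(\ell)\le\Pr[Y\ge\ell].$$
The second inequality implies $\rho_\pi(\ell)\le\mathbb E(Y-\ell)^+$.

Deleting $\ell$ from $M_\pi$ changes the allocation only when $\pi$ would have bid $\ell$. Since $\ell$ violates (1), the probability of trade falls by at most
$$\Pr[\pi\text{ bids }\ell]\,\alpha_\pi(\ell)\le\frac1f\,\mathbb E\big[\mathbf 1[B\le\ell]\,(Y-\ell)^+\big].$$
Each grid point is deleted at most once. Over the whole grid,
$$\sum_\ell\mathbf 1[B\le\ell]\,(Y-\ell)^+=\Delta\sum_{q\ge1}q\,\mathbf 1[S'\ge q\Delta].$$
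Summing over the $n$ producers proves the lemma. □

**Theorem 7 (recalled)** *On an assembly tree with $k\ge1$ and bounded independent log-concave priors, CQ with suitable parameters has efficiency at least $\frac1{15}(11\ln2n)^{-k}$.*

*Proof.* We may assume that the essential supremum $s^*$ of $S$ is positive, since otherwise the optimum is zero. Let $L=4\ln2n$. For a number $\sigma>0$ to be chosen, set $\Delta=L\sigma$ and $f=\sigma/n$.

Draw the shifts of the $k$ producers with uncertain costs independently and uniformly from $[0,\Delta)$. Then $S'=S-\sigma-L\sigma W$, where $W$ is a sum of $k$ independent uniform variables on $[0,1]$, and is independent of $S$. Define
$$\Gamma(y)=\Pr[S'\ge\sigma y],$$
where the probability is over both types and shifts. Sums of independent log-concave variables are log-concave, and have log-concave tail probabilities (Prékopa, 1973). So $\Gamma$ is log-concave.

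For $0<\sigma\le s^*/2$ we have $\Gamma(0)>0$, and the ratio $\Gamma(1)/\Gamma(0)$ is continuous in $\sigma$ because $W$ has a density. The ratio tends to one as $\sigma\to0$, and is zero at $\sigma=s^*/2$. Choose $\sigma$ so that it equals $1/e$. Log-concavity and monotonicity then give
$$\Gamma(y)\le\Gamma(0)e^{-y}\ \text{ for }y\notin(0,1),\qquad\Gamma(y)\le\Gamma(0)e^{1-y}\ \text{ for all }y.$$

Average the bound of Lemma 14 over the shifts. For some choice of shifts,
$$T\ge\Gamma(0)\Big(1-n^2L\sum_{q\ge1}qe^{-Lq}\Big)\ge\Gamma(0)\Big(1-\frac{\ln2n}{2n^2}\Big)\ge\frac{\Gamma(0)}2,$$
where we used $\sum_qqe^{-Lq}\le2e^{-L}$. Whenever trade occurs, $S\ge nf=\sigma$. The expected value of CQ is therefore at least $\sigma\Gamma(0)/2$.

With probability at least $L^{-k}$ we have $LW\le k$. Hence $\Pr[S\ge\sigma y]\le L^k\,\Gamma(y-1-k)$, and
$$\mathbb ES^+=\sigma\int_0^\infty\Pr[S\ge\sigma y]\,dy\le\sigma L^ke^{k+2}\,\Gamma(0).$$
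The efficiency is at least $(2e^2)^{-1}(4e\ln2n)^{-k}$, which implies the stated bound. □

### A.5 Proof of Theorem 8

**Theorem 8 (recalled)** *For $k\ge H\ge4$ and $d\ge e^{2H}$, on the stated instance of* FAN$(k,d,1)$ *with one market per good, every safe equilibrium protocol has efficiency at most $(C/H)^k$.*

*Proof.* Condition (2) holds because $(k-1)(H+1)>v$. We use the schedule and notation of Section A.1, and assume $T>0$. On each arm, select the intermediary with the lowest expected surplus. No allocation has value above $kH/2$, so
$$\sum_ju_j\le\frac{kHT}{2d}. \tag{9}$$

Let $p_j$ be the least $p$ such that some plan for arm $j$ reaches $Q\le p$ with probability at least $e^{-H}$, with $p_j=\infty$ if no finite $p$ qualifies. There are finitely many strike prices, so every plan has $\Pr[Q<p_j]\le e^{-H}$. Call arm $j$ ***high*** if $c_j\ge p_j+1$, and let $N$ be the number of high arms.

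*Few arms are high when trade occurs.* If arm $j$ is high with positive probability, Lemma 13 with $c=p_j+1$ gives
$$u_j\ge e^{-H}\Pr[\text{trade}\mid j\text{ high}]\ge e^{-H}\Pr[\text{trade and }j\text{ high}].$$
By (9), $\mathbb E[N\mid\text{trade}]\le kHe^{-H}/2$. So with probability at least $T/2$ there is trade and $N\le kHe^{-H}$. In that event $H^N\le2^k$.

*Trade with few high arms is unlikely.* Let $Z_j=\min(Q_j-1,H)$, so that $Z_j\ge t_j\ge0$ by Lemma 10. Set $\psi_j=e^{-Z_j}/H$ if arm $j$ is high, and $\psi_j=e^{-Z_j}$ otherwise. Under any plan, we bound the contributions to $\mathbb E\psi_j$ from four cases that cover all outcomes.

- If arm $j$ is high, the contribution is at most $\mathbb Ee^{-t_j}/H=1/(e^H-1)\le2e^{-H}$.
- If $Q_j<p_j$, it is at most $e^{-H}$.
- If $Z_j=H$, it is at most $e^{-H}$.
- Otherwise $p_j$ is finite, $Z_j\ge p_j-1$, and $t_j<p_j$. Since $\Pr[t_j<p_j]\le e^{p_j-H}$, the contribution is at most $e^{1-H}$.

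Thus $\mathbb E\psi_j\le7e^{-H}$. By Lemma 11, trade implies $\sum_jZ_j\le kH/2+H+1$. Lemma 12 now gives
$$\frac T2\,2^{-k}e^{-kH/2-H-1}\le7^ke^{-kH}.$$
The protocol's expected value is at most $kHT/2$, and hence at most
$$kH\,e^{H+1}\,14^k\,e^{-kH/2}. \tag{10}$$

*The optimum is much larger.* Let $D=kH/2-\sum_jt_j$, so that the optimal value is $D^+$. Suppose for the moment that the $t_j$ were uniform on $[0,H]$. Then $D$ would have a symmetric unimodal density, bounded by $1/H\le1/4$ and supported on $[-kH/2,kH/2]$. It follows that $\Pr[D\ge1]\ge1/4$, and by unimodality that $\Pr[1\le D\le2]\ge1/(2kH)$.

The actual joint density of the $t_j$ is at least $H^ke^{-kH/2-D}$ times the uniform one. Therefore
$$\mathbb ED^+\ge\frac{H^ke^{-kH/2-2}}{2kH}.$$
Dividing (10) by this bound, the efficiency is at most $2k^2H^2e^{H+3}(14/H)^k$. Since $H\le k$, this is at most $(C/H)^k$ for an absolute constant $C$. □
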